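\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Asymptotically Optimal Nested Real Snapshots for Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reduced basis, or rational Krylov, approximations of $L^{-s}\mathbf b$, where $L$ is self-adjoint and positive definite with condition number $\kappa\ge64$. We construct an explicit sequence of real snapshots, depending only on the spectral interval, whose first $k$ members give the error $e^{-\gamma k}$ up to a polynomial factor in $\gamma k$. This holds for all $k$ and all $s\in(0,1)$, with $\gamma=2\pi^2\ln2/(\ln\kappa+O(\ln\ln\kappa))$. As $\kappa\to\infty$, the exponent is $4\ln2\approx2.77$ times that of Danczul and Hofreither and $2\ln2\approx1.39$ times that of the optimal Zolotar\"ev poles for Cauchy--Stieltjes functions.

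We also prove that the constant $2\pi^2\ln2$ is the best possible for nested spaces with real nonpositive poles, even if the poles are chosen adaptively for a single value of $s$. For large $\kappa$, nestedness therefore reduces the exponent of best rational approximation by precisely the factor $\ln2$.
\end{abstract}

\section{Introduction}

After discretization, a spectral fractional diffusion problem asks for the vector $\mathbf u=L^{-s}\mathbf b$, where $s\in(0,1)$ and $L$ is a discrete elliptic operator with spectral interval $\Lambda=[\lambda_1,\lambda_n]$. Many solvers form a linear combination of solutions of shifted problems $(t_jI+L)\mathbf w_j=\mathbf b$; see \cite{BP,H}. Reduced basis methods \cite{DS,BGZ} find the coefficients by projection, so that one set of shifts, called \emph{snapshots}, serves all values of $s$. Their error decays exponentially in the number $k$ of snapshots. The exponent depends on the condition number $\kappa=\lambda_n/\lambda_1$, which tends to infinity under mesh refinement.

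Danczul and Hofreither \cite{DH} identified such schemes with rational Krylov methods. For snapshots at the Zolotar\"ev points of $\Lambda$, their convergence theorem gives, in the self-adjoint case,
\begin{equation}\label{eq:DH}
 \norm{\mathbf u-\mathbf u_{k+1}}\le4\lambda_1^{-s}e^{-C^*k}\norm{\mathbf b},
 \qquad C^*\approx\frac{\pi^2}{2\ln(4\kappa)}.
\end{equation}
This was extended to parabolic problems in \cite{DHS}. The best published exponent for $s$-independent poles that we know of is $\pi^2/\ln(16\kappa)$, due to Beckermann and Reichel \cite{BR} and Massei and Robol \cite[Corollary 3.18]{MR}. It comes from the Zolotar\"ev problem for $\Lambda$ and $[-\infty,0]$. If the poles are chosen anew for each $s$ and each $k$, the exponent doubles to about $2\pi^2/\ln(16\kappa)$. This is the rate of best rational approximation by Gonchar's theorem; see \cite{R} and the explicit bounds in \cite{BBL}.

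In computations one prefers \emph{nested} spaces, generated by the initial segments of one sequence $t_1,t_2,\dots$, because no solve is discarded when $k$ is increased. Greedy and adaptive strategies \cite{BGZ,GK,LL} produce such spaces. The snapshots behind \eqref{eq:DH} do not. The nested sequences of \cite{DKZ} and \cite[Section 3.5]{MR} imitate the distribution of Zolotar\"ev points and recover the corresponding exponent as $k\to\infty$. This leaves a gap of a factor two between what nested spaces are known to achieve and what is known to be impossible.

The purpose of this paper is to close the gap for large $\kappa$. We construct a nested, $s$-independent sequence of real snapshots for which, up to a polynomial prefactor, $C^*$ in \eqref{eq:DH} can be replaced by
\[
 \gamma=\frac{2\pi^2\ln2}{\ln\kappa+O(\ln\ln\kappa)}.
\]
We then show that no sequence of snapshots in $[0,\infty]$ has a better leading constant. The gain over \cite{BR,MR} is an asymptotic one: our explicit $\gamma$ exceeds $C^*$ from about $\kappa=10^2$ on, but exceeds $\pi^2/\ln(16\kappa)$ only from about $\kappa=10^{10}$ on.

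The construction uses the sequence $\log_2(2j-1)$ modulo $1$ of de Bruijn and Erd\H os \cite{BE}, in whose problem on the largest gap between points on a circle the constant $\ln2$ also appears. We combine it with trapezoidal quadrature of the Balakrishnan integral, in the spirit of \cite{BP}, the Abel--Plana formula, and the classical resolvent estimate by Blaschke products \cite{W,BR}. The lower bound starts by comparing consecutive approximants, as in Bernstein--Walsh converse theorems \cite{W} and in the arguments of Sobol' and Owen on extensible quadrature \cite{O}. To this we add a monotonicity formula for the error continued across the branch cut. It needs no assumption on the signs or sizes of the coefficients.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:snap} introduces suitable coordinates and the snapshots. The convergence theorem and the lower bound are proved in Section~\ref{sec:analysis}. Section~\ref{sec:compare} compares the resulting exponents.

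\section{The discrete problem and its reduced basis approximation}
\label{sec:prelim}

Let $L\in\mathbb R^{n\times n}$ be self-adjoint and positive definite with respect to an inner product with norm $\norm\cdot$. For finite elements, this is the inner product given by the mass matrix. We assume $\kappa\ge64$ throughout.

Given snapshots $t_1,t_2,\ldots\in[0,\infty]$, let $\mathcal P_k$ denote the polynomials of degree at most $k$ and put
\[
 q_k(z):=\prod_{j\le k,\ t_j\ne\infty}(z+t_j),\qquad
 \mathcal R_k:=\mathcal P_k/q_k,\qquad
 \mathcal Q_{k+1}:=\{r(L)\mathbf b: r\in\mathcal R_k\}.
\]
Then $\mathcal R_k\subset\mathcal R_{k+1}$. For distinct finite snapshots, the rational Krylov space $\mathcal Q_{k+1}$ is the reduced space spanned by $\mathbf b$ and the vectors $(t_jI+L)^{-1}\mathbf b$, $j\le k$. The reduced basis approximation is $\mathbf u_{k+1}:=L_{k+1}^{-s}\mathbf b$, where $L_{k+1}$ is the orthogonal compression of $L$ to $\mathcal Q_{k+1}$. It is quasi-optimal in the following sense.

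\begin{theorem}[{\cite[Theorem 4.10]{G}}]\label{thm:quasi}
There holds
\[
 \norm{\mathbf u-\mathbf u_{k+1}}\le2E_k(s)\norm{\mathbf b},\qquad
 E_k(s):=\min_{r\in\mathcal R_k}\norm{z^{-s}-r(z)}_{L_\infty(\Lambda)}.
\]
\end{theorem}

The value of $E_k(s)$ is the same for real and complex numerators, and we use both. Dividing $L$ and the snapshots by $\lambda_1$ multiplies the errors by $\lambda_1^s$. Unless $\lambda_1$ is displayed, we therefore take $\Lambda=[1,\kappa]$. The letter $C$ and the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

\section{A nested sequence of snapshots}
\label{sec:snap}

\subsection{Elliptic coordinates}

Let $K$ and $K'$ be the complete elliptic integrals of the first kind for the modulus $\kappa^{-1/2}$ and its complement. We set
\[
 \ell:=\pi K'/K,\qquad \tau(\zeta):=-\sn^2\bigl(iK\zeta/\pi,\kappa^{-1/2}\bigr),
\]
and always write $\zeta=x+i\eta$. We use the following standard facts; see \cite[Chapter 22]{WW} and \cite[Chapter 5]{AVV}. First, $K\asymp1$ and $\ln\kappa<\ell<\ln(16\kappa)$. Second, $\tau$ is even, $2\ell$-periodic and real on the real axis. It maps the rectangle
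\[
 Q:=\{\zeta:0<x<\ell,\ |\eta|<\pi\}
\]
conformally onto $\mathbb C\setminus(-\infty,0]$, and the upper half of $Q$ onto the upper half-plane. The segment $[0,\ell]$ is mapped increasingly onto $[0,\infty]$, and each horizontal side of $Q$ onto $-\Lambda$. Finally, with $q=e^{-\ell}$,
\begin{align}
 (\tau')^2&=(2K/\pi)^2\,\tau(1+\tau)(1+\tau/\kappa),\label{eq:ode}\\
 \tau(\zeta)&=4\sqrt{q\kappa}\,\sinh^2(\zeta/2)\prod_{m\ge1}
 \left(\frac{(1-q^{2m}e^{\zeta})(1-q^{2m}e^{-\zeta})}{(1-q^{2m-1}e^{\zeta})(1-q^{2m-1}e^{-\zeta})}\right)^2.\label{eq:prod}
\end{align}
By $\tau^{-s}$ we mean the principal branch on $Q$, extended continuously to $\overline Q\setminus\{0,\ell\}$.

\begin{lemma}\label{lem:tau}
Let $s\in(0,1)$, $\zeta\in\overline Q\setminus\{0,\ell\}$ and $\alpha(\zeta):=\min(1,|\zeta|)/\min(1,|\ell-\zeta|)$. Then
\begin{equation}\label{eq:taubounds}
 \frac{|\tau|^{-s}|\tau'|}{1+|\tau|}\lesssim e^{-sx}\alpha^{1-2s},\qquad
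 \dist(-\tau,\Lambda)\gtrsim(\pi-|\eta|)^2(1+|\tau|).
\end{equation}
Consequently, every horizontal or vertical segment $\Gamma\subset\overline Q\cap\{|\eta|\le\pi-\varepsilon\}$ satisfies
\begin{equation}\label{eq:weight}
 \sin(\pi s)\int_\Gamma\frac{|\tau|^{-s}|\tau'|}{\dist(-\tau,\Lambda)}\,|d\zeta|\lesssim\varepsilon^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
On $\overline Q$, the product in \eqref{eq:prod} without its factor $(1-qe^\zeta)^{-2}$ has modulus $\asymp1$. Hence $|\tau|\asymp e^x\alpha^2$. From \eqref{eq:ode} and $\kappa\asymp e^\ell$ we get
\[
 \frac{|\tau'|}{1+|\tau|}\lesssim\min(1,|\tau|)^{1/2}(1+|\tau|/\kappa)^{1/2}\lesssim\alpha,
\]
which proves the first bound.

Let $\lambda\in\Lambda$ be the point nearest to $z_0=-\tau(\zeta)$, and write $|z_0-\lambda|=d\lambda$. If $d\ge1/2$, then $1+|z_0|\le5d\lambda$ and the second bound follows. Let $d<1/2$. On the segment from $\lambda$ to $z_0$ we have $|z|\ge\lambda/2$. Moreover, both $|z-1|$ and $|z-\kappa|$ are at least $|z-\lambda|$, and one of them is at least $(\kappa-1)/2$. Thus $|z(z-1)(1-z/\kappa)|\gtrsim\lambda|z-\lambda|$. The segment is the image under $-\tau$ of a path joining $\zeta$ to a horizontal side of $Q$, so \eqref{eq:ode} gives
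\[
 \pi-|\eta|\lesssim\int_0^{d\lambda}(\lambda r)^{-1/2}\,dr=2\sqrt d.
\]
Since $1+|z_0|\asymp\lambda$, the second bound follows again. Finally, the integral of $e^{-sx}\alpha^{1-2s}$ over $\Gamma$ is $\lesssim1/s+1/(1-s)$, which yields \eqref{eq:weight}.
\end{proof}

\subsection{Green potentials and resolvents}

For $t\in[0,\infty]$, let $\varphi_t$ be a conformal map of $\overline{\mathbb C}\setminus\Lambda$ onto the unit disk which vanishes at $-t$ and is real on $\mathbb R\setminus\Lambda$. We define
\[
 B_k:=\prod_{j=1}^k\varphi_{t_j},\qquad
 g_t(\zeta):=-\ln|\varphi_t(-\tau(\zeta))|\ge0,\qquad
 V_k:=\sum_{j=1}^kg_{t_j}.
\]
The maximum principle gives the Bernstein--Walsh inequality
\begin{equation}\label{eq:BW}
 |B_k(z)r(z)|\le\norm r_{L_\infty(\Lambda)},\qquad r\in\mathcal R_k,\quad z\in\overline{\mathbb C}\setminus\Lambda.
\end{equation}
The Green function of the strip $|\eta|<\pi$ with pole at the origin is
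\begin{equation}\label{eq:G}
 G_\eta(y):=\ln\Bigl|\coth\frac{y+i\eta}4\Bigr|
 =\artanh\frac{\cos(\eta/2)}{\cosh(y/2)}
 =2\sum_{m=1,3,5,\dots}\frac{e^{-m|y|/2}}m\cos\frac{m\eta}2.
\end{equation}

\begin{lemma}\label{lem:green}
Let $t=\tau(x')$ with $x'\in[0,\ell]$, and let $|\eta|\le\pi$. Then
\begin{gather}
 g_t(x+i\eta)=\sum_{m\in\mathbb Z}\bigl(G_\eta(x-x'-2m\ell)+G_\eta(x+x'-2m\ell)\bigr),\label{eq:images}\\
 \int_0^\ell g_t(x+i\eta)\,dx=\int_{\mathbb R}G_\eta(y)\,dy=\pi(\pi-|\eta|),\label{eq:mean}\\
 \tfrac12(\pi-|\eta|-|y|)\le G_\eta(y)\le\tfrac12(\pi-|\eta|)\,G_0(y).\label{eq:Gbounds}
\end{gather}
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:images} are $2\ell$-periodic, vanish for $|\eta|=\pi$, and are harmonic in the strip apart from the same logarithmic singularities. Hence they agree. This gives the first equality in \eqref{eq:mean}, and the second follows by integrating the series in \eqref{eq:G}.

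Next, write $G_\eta(y)=\artanh(\sin a\cos b)$ with $a=(\pi-|\eta|)/2$ and $b=\arccos(1/\cosh(y/2))\le|y|/2$. The lower bound in \eqref{eq:Gbounds} follows from $\artanh\ge\arcsin$ on $[0,1]$ and $\sin a\cos b\ge\sin(a-b)$. The upper bound follows from the convexity of $\artanh$ and $\sin a\le a$.
\end{proof}

Let $d_k(h)$ be the distance of $h$ from $\mathcal R_k$ in $L_\infty(\Lambda)$. This is a continuous seminorm, and $E_k(s)=d_k(z^{-s})$. The next estimate is a standard consequence of the Hermite--Walsh formula.

\begin{lemma}\label{lem:resolvent}
For $t\in\mathbb C\setminus(-\Lambda)$ we have $d_k\bigl((z+t)^{-1}\bigr)\le3|B_k(-t)|/\dist(-t,\Lambda)$.
\end{lemma}
\begin{proof}
Let $\beta=|B_k(-t)|$. If $\beta=0$, the resolvent lies in $\mathcal R_k$. If $\beta\ge1/3$, we approximate it by zero. Otherwise consider $T=\frac12(B_k+1/B_k)$. The boundary values of $B_k$ on the two sides of $\Lambda$ are reciprocal and unimodular. Hence $T$ is rational, $T\in\mathcal R_k$, and $|T|\le1$ on $\Lambda$. The function $(1-T(z)/T(-t))/(z+t)$ belongs to $\mathcal R_k$, and $1/|T(-t)|\le2\beta/(1-\beta^2)\le3\beta$.
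\end{proof}

\subsection{The snapshots}
\label{sec:def}

Put $p:=\ell/\ln2>6$ and
\begin{equation}\label{eq:gamma}
 \sigma:=\frac{p^2}{p-2}\Bigl(\frac p3\Bigr)^{2/p},\qquad
 \gamma:=\frac{2\pi^2}{\sigma+2\pi}.
\end{equation}
Then $p\le\sigma\le2p$ and $\sigma=p+2\ln p+O(1)$. With $\{\cdot\}$ denoting the fractional part, let
\[
 X(\xi):=\ell\,\{\log_2(3\xi)\},\qquad x_j:=X(2j-1).
\]
Fix any numbers $\varepsilon_j\in[0,2^{-j}]$. For $j=1,2,\dots$ we introduce
\begin{itemize}
\item the \emph{interior snapshot} $\tau(x_j)$, with label $j/\sigma$;
\item the two \emph{end snapshots} $\tau(\varepsilon_j)$ and $\tau(\ell-\varepsilon_j)$, each with label $j/\pi$.
\end{itemize}
The sequence $t_1,t_2,\dots$ lists all of them by increasing label, with ties broken arbitrarily. For general $\lambda_1$, every snapshot is multiplied by $\lambda_1$.

For $\varepsilon_j=0$, the end snapshots are $0$ and $\infty$, which amounts to applying $L^{-1}$ and $L$ repeatedly. If the $\varepsilon_j$ are distinct positive rational multiples of $\ell$, then all snapshots are finite and pairwise distinct, because the numbers $x_j/\ell$ are distinct and irrational.

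The relevant property of $X$ is that $X(2\xi)=X(\xi)$. Thus $x_1,\dots,x_N$ are exactly the images of the integers in $(N,2N]$, and they include the images of all positive integers up to $2N$. For every $N$, they form a uniform grid in the variable $\xi$, whose density in the variable $x$ has a single jump by a factor two.

\section{Analytical results}
\label{sec:analysis}

\subsection{Convergence}

We shall apply the trapezoidal rule in $\xi$ on an interval $[\xi_0,2\xi_0]$. This produces endpoint errors at $x=0$, $x=\ell$ and $x=X(\xi_0)$, which we remove with Lemma~\ref{lem:resolvent}. For that, the potential $V_k$ at these three places must be twice as large as the coarsest part of the grid would make it. At $0$ and $\ell$ this is the task of the end snapshots. The third point is placed on the dense side of the jump.

\begin{lemma}\label{lem:potential}
Consider the snapshots of Section~\ref{sec:def}. Let $\nu:=k/(\sigma+2\pi)\ge2$ and $N:=\lfloor\sigma\nu\rfloor$. Then $t_1,\dots,t_k$ include $\tau(x_1),\dots,\tau(x_N)$. Moreover, there is $\xi_0\in\mathbb Z\pm\frac13$ with
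\begin{equation}\label{eq:xi0}
 \xi_0\le N,\qquad\frac{\xi_0}p\Bigl(1-\frac2p\Bigr)\ge\nu-1,
\end{equation}
such that for $x\in\{0,X(\xi_0),\ell\}$ and $|\eta|<\pi$
\begin{equation}\label{eq:V}
 V_k(x+i\eta)\ge2\pi\nu(\pi-|\eta|)-C\ln\nu.
\end{equation}
\end{lemma}
\begin{proof}
At most $\sigma\nu+2\pi\nu=k$ snapshots have a label not exceeding $\nu$. Hence $t_1,\dots,t_k$ include the first $N$ interior snapshots and the first $\lfloor\pi\nu\rfloor$ snapshots at each end.

\emph{Step 1: passing to a density.} Define $\rho$ on $[0,\ell)$ by $\rho(X(\xi))=\xi/p$ for $N<\xi\le2N$, so that $\rho\,dx=d\xi$. Extend it to an even $2\ell$-periodic function. Then
\[
 \nu-1\le N/p\le\rho\le4\nu.
\]
Let $\mu$ be the counting measure of the points $\pm x_j+2m\ell$ with $j\le N$ and $m\in\mathbb Z$. Each period splits into at most four intervals, inside which these points are the integer points of the smooth monotone variable $\xi$. Thus every interval $J$ satisfies $\mu(J)\ge\int_J\rho-C(1+|J|)$.

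We apply this to the superlevel sets of $\widetilde G(\,\cdot-x)$, where $\widetilde G(y):=G_\eta(\max(|y|,1/\nu))\le G_\eta(y)$, and integrate over the level. By \eqref{eq:G}, \eqref{eq:mean} and \eqref{eq:Gbounds},
\[
 \widetilde G(0)\lesssim\ln\nu,\qquad\int\widetilde G\le\pi^2,\qquad
 \int(G_\eta-\widetilde G)\lesssim\frac{\ln\nu}\nu.
\]
In view of \eqref{eq:images}, the interior snapshots therefore contribute at least
\begin{equation}\label{eq:density}
 \int_{\mathbb R}\rho(x+y)G_\eta(y)\,dy-C\ln\nu
\end{equation}
to $V_k(x+i\eta)$, for every $x$.

\emph{Step 2: the ends.} Let $x\in\{0,\ell\}$. The integral in \eqref{eq:density} is at least $(\nu-1)\pi(\pi-|\eta|)$. By \eqref{eq:images} and \eqref{eq:Gbounds}, the end snapshots add at least
\[
 \sum_{j\le\pi\nu}2G_\eta(\varepsilon_j)\ge\lfloor\pi\nu\rfloor(\pi-|\eta|)-1.
\]
This proves \eqref{eq:V} at both ends.

\emph{Step 3: the choice of $\xi_0$.} Let $w:=2\ln(p/3)$ and $N':=Ne^{-w/p}$. By \eqref{eq:gamma} we have $N'\ge\nu p^2/(p-2)-1$, so every $\xi_0\in[N'-1,N]$ satisfies \eqref{eq:xi0}. If this interval contains a number $2^m/3$ with $m\in\mathbb N$, we take it as $\xi_0$. Then $X(\xi_0)=0$ and the proof is complete.

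Otherwise take $\xi_0\in(N'-1,N']\cap(\mathbb Z+\frac13)$ and put $x_0=X(\xi_0)$. For some $m$ we then have $2^m/3<\xi_0\le N<2^{m+1}/3$. The map $X$ sends $[2^{m+1}/3,2N]$ onto $[0,x_0+p\ln(N/\xi_0)]$, which contains $[0,x_0+w]$. On this interval, $\rho(x)=(2\xi_0/p)e^{(x-x_0)/p}$. As $\rho$ is even, the same expression is a lower bound on $[-w,0]$. Hence
\[
 \rho(x_0+y)+\rho(x_0-y)\ge
 \begin{cases}4\xi_0/p,&0\le y\le w,\\2\xi_0/p,&y>w.\end{cases}
\]
Since $e^{-w/2}=3/p\le1/2$, \eqref{eq:G} and \eqref{eq:Gbounds} give
\[
 \int_w^\infty G_\eta\le2(\pi-|\eta|)\sum_{j=1,3,5,\dots}\frac{(3/p)^j}{j^2}
 \le\frac6p\cdot\frac{28}{27}(\pi-|\eta|)\le\frac{2\pi}p(\pi-|\eta|).
\]
At $x=x_0$, the integral in \eqref{eq:density} is therefore at least
\[
 \frac{4\xi_0}p\int_0^\infty G_\eta-\frac{2\xi_0}p\int_w^\infty G_\eta
 \ge2\pi\,\frac{\xi_0}p\Bigl(1-\frac2p\Bigr)(\pi-|\eta|),
\]
and \eqref{eq:V} follows from \eqref{eq:xi0}.
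\end{proof}

We can now prove the improvement of \eqref{eq:DH}.

\begin{theorem}\label{thm:upper}
Let $L$ be self-adjoint and positive definite with $\kappa\ge64$, and use the nested snapshots of Section~\ref{sec:def}. There is an absolute constant $C$ such that for all $k\ge0$, all $s\in(0,1)$ and all $\mathbf b$
\[
 \norm{\mathbf u-\mathbf u_{k+1}}\le C(1+\gamma k)^C\lambda_1^{-s}e^{-\gamma k}\norm{\mathbf b}.
\]
Here $\gamma$ is given by \eqref{eq:gamma} and satisfies $\gamma=2\pi^2\ln2/(\ln\kappa+O(\ln\ln\kappa))$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:quasi} it suffices to bound $E_k(s)$ for $\lambda_1=1$. Let $\nu=k/(\sigma+2\pi)$, so that $\gamma k=2\pi^2\nu$. For $\nu<2$ the bound $E_k(s)\le1$ is enough. For $\nu\ge2$, take $N$ and $\xi_0$ from Lemma~\ref{lem:potential} and put $x_0=X(\xi_0)$. The substitution $t=\tau(x)$ in the Balakrishnan integral gives
\[
 z^{-s}=\int_0^\ell h(x,z)\,dx,\qquad
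 h(\zeta,z):=\frac{\sin(\pi s)}\pi\,\frac{\tau(\zeta)^{-s}\tau'(\zeta)}{z+\tau(\zeta)},\qquad z\in\Lambda.
\]

Choose $m$ with $2^m/3\le\xi_0<2^{m+1}/3$. We split the integral at $x_0$ and use
\[
 \xi(\zeta)=\tfrac132^{m}e^{\zeta/p}\ \text{ for }J=[x_0,\ell],\qquad
 \xi(\zeta)=\tfrac132^{m+1}e^{\zeta/p}\ \text{ for }J=[0,x_0].
\]
The second piece is omitted if $x_0=0$. In both cases $\xi(J)$ is a subinterval of $[\xi_0,2\xi_0]$ with endpoints in $\mathbb Z\pm\frac13$, and $X(\xi(x))=x$ in the interior of $J$.

Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of $\{x\in J,\ |\eta|\le\pi-1/\nu\}$, both oriented from the left end of $J$ to the right end. We have $(1-e^{-2\pi i\xi})^{-1}+(1-e^{2\pi i\xi})^{-1}=1$, so the residue theorem yields the Abel--Plana formula
\begin{equation}\label{eq:AP}
 \int_Jh(x,z)\,dx=\sum_{x\in J,\ \xi(x)\in\mathbb Z}\frac{h(x,z)}{\xi'(x)}
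 +\sum_\pm\int_{\Gamma_\pm}\frac{h(\zeta,z)}{1-e^{\mp2\pi i\xi(\zeta)}}\,d\zeta.
\end{equation}
The contours may pass through $0$ and $\ell$. Indeed, by \eqref{eq:taubounds}, $h$ is $O(|\zeta|^{1-2s})$ and $O(|\ell-\zeta|^{2s-1})$ at these points, so small indentations contribute nothing in the limit.

Each node in the first sum is the image under $X$ of a positive integer not exceeding $2\xi_0\le2N$. It is thus one of $x_1,\dots,x_N$, and the sum belongs to $\mathcal R_k$.

It remains to estimate $d_k$ of the contour integrals. On $\Gamma_\pm$, \eqref{eq:xi0} gives
\[
 \pm\operatorname{Im}\xi\ge\xi_0\sin(|\eta|/p)\ge\frac{\xi_0}p\Bigl(1-\frac2p\Bigr)|\eta|\ge(\nu-1)|\eta|.
\]
Also $\dist(\xi,\mathbb Z)\ge1/3$ there, because $|\xi|\in\mathbb Z\pm\frac13$ on the vertical parts and $|\operatorname{Im}\xi|>1$ on the horizontal parts. Hence
\[
 |1-e^{\mp2\pi i\xi(\zeta)}|^{-1}\lesssim e^{-2\pi\nu|\eta|},\qquad\zeta\in\Gamma_\pm.
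\]
Inequality \eqref{eq:V} holds on the vertical parts by Lemma~\ref{lem:potential}. It also holds on the horizontal parts, where $V_k\ge0$ and $\nu(\pi-|\eta|)=1$. Lemma~\ref{lem:resolvent} now gives
\[
 \frac{d_k(h(\zeta,\cdot))}{|1-e^{\mp2\pi i\xi(\zeta)}|}
 \lesssim\nu^Ce^{-2\pi\nu(\pi-|\eta|)}e^{-2\pi\nu|\eta|}\,
 \frac{\sin(\pi s)\,|\tau|^{-s}|\tau'|}{\dist(-\tau,\Lambda)}.
\]
The product of the two exponentials is $e^{-2\pi^2\nu}$. We apply $d_k$ to \eqref{eq:AP} and use \eqref{eq:weight} with $\varepsilon=1/\nu$ on each of the at most twelve segments. The result is $E_k(s)\lesssim\nu^{C+2}e^{-2\pi^2\nu}$, as required. The asymptotic form of $\gamma$ follows from $\sigma=p+O(\ln p)$ and $p\ln2=\ln\kappa+O(1)$.
\end{proof}

\subsection{Optimality among nested spaces}

From now on, the snapshots $t_j\in[0,\infty]$ are arbitrary. We treat two cases in parallel:
\begin{itemize}
\item for $s=1/2$, we set $\theta:=0$ and $\chi(x):=1$;
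\item for $s\ne1/2$, we assume $\ell>2\pi$ and set $\theta:=1$ and $\chi(x):=\min\{1,x/\pi,(\ell-x)/\pi\}$.
\end{itemize}
In both cases $\int_0^\ell\chi=\ell-\pi\theta$. The argument rests on the following monotonicity formula.

\begin{lemma}\label{lem:monotone}
Let $F$ be analytic in $Q$ and continuous on $\overline Q$ with $|F|\le1$. If $\theta=0$, assume also that $F$ extends to a $2\ell$-periodic analytic function on the strip $|\eta|<\pi$ with $|F(-\bar\zeta)|=|F(\zeta)|$. Then, for every $c>0$, the function
\[
 I(\eta):=\int_0^\ell\chi(x)\min\Bigl\{1,\frac{-\ln|F(x+i\eta)|}{c(\pi+\eta)}\Bigr\}\,dx-\frac{\theta(\pi+\eta)^2}{3\pi}
\]
is nonincreasing on $(-\pi,\pi]$.
\end{lemma}
\begin{proof}
The function $v:=\min\{-\ln|F|,c(\pi+\eta)\}$ is superharmonic in $Q$ and continuous on $\overline Q$, with $0\le v\le c(\pi+\eta)$. Put $H(\eta):=\int_0^\ell\chi(x)v(x+i\eta)\,dx$. We claim that, in the sense of distributions,
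\[
 H''\le\frac{2\theta}\pi\,c(\pi+\eta).
\]
For $\theta=0$, $H$ is half the integral of a periodic superharmonic function over a period, and hence concave. For $\theta=1$, approximate $\chi$ uniformly by smooth functions $\tilde\chi\ge0$ with compact support in $(0,\ell)$ and $\int\max(-\tilde\chi'',0)\le2/\pi$. These are obtained by mollifying $\max(\chi-\varepsilon,0)$. Superharmonicity gives
\[
 \Bigl(\int\tilde\chi v\,dx\Bigr)''\le-\int\tilde\chi''v\,dx\le\frac2\pi c(\pi+\eta),
\]
and the claim follows in the limit.

Thus $H(\eta)-\theta c(\pi+\eta)^3/(3\pi)$ is concave on $[-\pi,\pi]$ and vanishes at $-\pi$. Its quotient by $c(\pi+\eta)$, which is $I(\eta)$, is therefore nonincreasing.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Lambda=[1,\kappa]$ and $s\in(0,1)$, with $\ell>2\pi$ unless $s=1/2$. Let
\[
 \gamma'>\frac{2\pi^2\ln2}{\ell}\quad\text{if }s=\tfrac12,\qquad
 \gamma'>\frac{2\pi^2\ln2}{\ell-2\pi}\quad\text{otherwise}.
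\]
There is $m_0=m_0(\kappa,s,\gamma')$ such that for all $m\ge m_0$ and all $t_1,\dots,t_{2m}\in[0,\infty]$,
\[
 E_k(s)>e^{-\gamma'k}\qquad\text{for at least one }k\in\{m,\dots,2m\}.
\]
\end{theorem}
\begin{proof}
Fix $a$ with $2\pi^2\ln2/(\ell-2\pi\theta)<a<\gamma'$. Suppose that there are real $r_k\in\mathcal R_k$ with
\[
 \norm{z^{-s}-r_k}_{L_\infty(\Lambda)}\le e^{-\gamma'k},\qquad m\le k\le2m.
\]
Below, $o(1)$ refers to $m\to\infty$ and is uniform in the snapshots.

\emph{Step 1: the continued error.} With $z=-\tau(\zeta)$, define
\[
 F_k(\zeta):=\tfrac13\varphi_0(z)B_k(z)\bigl(e^{i\pi s}\tau(\zeta)^{-s}-r_k(z)\bigr),\qquad U_k:=-\ln|F_k|.
\]
The Schwarz lemma gives $|\varphi_0(z)|\le\min(1,|z|)$, and \eqref{eq:BW} gives $|B_kr_k|\le2$. So $F_k$ is analytic in $Q$, continuous on $\overline Q$, and $|F_k|\le1$. For $s=1/2$, the function $\tau^{1/2}=-i\sn(iK\zeta/\pi,\kappa^{-1/2})$ is meromorphic, odd, $2\ell$-periodic and real on the real axis. In this case $F_k$ is analytic and periodic on the whole strip, with $F_k(-\bar\zeta)=\overline{F_k(\zeta)}$. Hence Lemma~\ref{lem:monotone} applies in both cases.

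On the upper side of $Q$ we have $e^{i\pi s}\tau^{-s}=z^{-s}$, and therefore
\begin{equation}\label{eq:top}
 U_k(x+i\pi)\ge\gamma'k.
\end{equation}
On $(0,\ell)$, $r_k(z)$ is real, so $|e^{i\pi s}\tau^{-s}-r_k|\ge\sin(\pi s)\tau^{-s}$. Thus $U_m\le V_m+g_0+s\ln\tau+\ln(3/\sin\pi s)$ there. Since $\ln\tau$ is integrable, \eqref{eq:mean} gives
\begin{equation}\label{eq:axis}
 \frac1m\int_0^\ell U_m(x)\,dx\le\pi^2+o(1).
\end{equation}

\emph{Step 2: adding one snapshot.} Since the spaces are nested, $r_k-r_{k+1}\in\mathcal R_{k+1}$. By \eqref{eq:BW},
\[
 |F_{k+1}-\varphi_{t_{k+1}}(z)F_k|=\tfrac13|\varphi_0B_{k+1}(r_k-r_{k+1})|\le e^{-\gamma'k}
\]
throughout $Q$. With $\delta_k:=e^{-(\gamma'-a)k}$, this implies
\[
 |\varphi_{t_{k+1}}(z)|\max(|F_k|,e^{-ak})\le(1+\delta_k)\max(|F_{k+1}|,e^{-ak}).
\]
Taking logarithms, we find
\begin{equation}\label{eq:step}
 \min(U_{k+1},ak)\le\min(U_k,ak)+g_{t_{k+1}}+\delta_k.
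\end{equation}

\emph{Step 3: moving the line of integration.} Let $I_k$ be the function of Lemma~\ref{lem:monotone} for $F_k$ and $c=am/\pi$. Put $\eta_k:=\pi(k/m-1)$. Then $\eta_m=0$, $\eta_{2m}=\pi$ and $c(\pi+\eta_k)=ak$. For $m\le k<2m$, Lemma~\ref{lem:monotone}, \eqref{eq:step} and \eqref{eq:mean} give
\[
 I_{k+1}(\eta_{k+1})\le I_{k+1}(\eta_k)\le I_k(\eta_k)+\frac{\pi^2(2-k/m)+\ell\delta_k}{ak}.
\]
Summing over $k$, we obtain
\[
 I_{2m}(\pi)\le I_m(0)+\frac{\pi^2}a(2\ln2-1)+o(1).
\]
By \eqref{eq:top}, $I_{2m}(\pi)=\ell-\pi\theta-4\pi\theta/3$. By \eqref{eq:axis}, $I_m(0)\le\pi^2/a-\pi\theta/3+o(1)$. Altogether,
\[
 \ell-2\pi\theta\le\frac{2\pi^2\ln2}a+o(1).
\]
For large $m$ this contradicts the choice of $a$.
\end{proof}

Theorem~\ref{thm:quasi} bounds the error from above only, and adaptive methods choose their snapshots after seeing $L$ and $\mathbf b$. We therefore show that, for each $m$, one problem is difficult for all snapshots at once.

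\begin{corollary}\label{cor:adaptive}
Let $\kappa$, $s$ and $\gamma'$ be as in Theorem~\ref{thm:lower}. Let $L$ be diagonal with $n=m^3$ equispaced eigenvalues from $1$ to $\kappa$, let $\mathbf b=n^{-1/2}(1,\dots,1)^T$, and use the Euclidean norm. If $m$ is large enough, then for all $t_1,\dots,t_{2m}\in[0,\infty]$ there is $k\in\{m,\dots,2m\}$ with
\[
 \min_{\mathbf v\in\mathcal Q_{k+1}}\norm{L^{-s}\mathbf b-\mathbf v}>e^{-\gamma'k}\norm{\mathbf b}.
\]
\end{corollary}
\begin{proof}
In this proof, $O(\cdot)$ may depend on $\kappa$, $s$ and $\gamma'$. Near $\Lambda$ we have $-\ln|\varphi_t(z)|=O(\dist(z,\Lambda)^{1/2})$, uniformly in $t\in[0,\infty]$. For $t=\infty$ this follows from the Joukowski map, and for the other $t$ from Harnack's inequality in the pole of the Green function. Let $R$ be rational with at most $D\ge1$ poles, all in $[-\infty,0]$. Then \eqref{eq:BW} and Cauchy's estimate on disks of radius proportional to $D^{-2}$ give the Markov inequality
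\[
 \norm{R'}_{L_\infty(\Lambda)}\le O(D^2)\norm R_{L_\infty(\Lambda)}.
\]

Suppose the claim fails. Then for each $k\in\{m,\dots,2m\}$ there is $r_k\in\mathcal R_k$ with $|z^{-s}-r_k(z)|\le\sqrt ne^{-\gamma'k}$ at all eigenvalues. Since $z^{-s}$ is analytic near $\Lambda$, some polynomial $P$ of degree $O(m)$ approximates it on $\Lambda$ with error at most $e^{-2\gamma'm}$. The function $R=P-r_k$ has $O(m)$ poles and is bounded by $2\sqrt ne^{-\gamma'k}$ on a grid of spacing $O(m^{-3})$. For large $m$, the Markov inequality gives $\norm R_{L_\infty(\Lambda)}\le4\sqrt ne^{-\gamma'k}$. Hence $E_k(s)\le5m^{3/2}e^{-\gamma'k}$ for $m\le k\le2m$. This contradicts Theorem~\ref{thm:lower} applied with a slightly smaller $\gamma'$.
\end{proof}

\section{Comparison of the convergence rates}
\label{sec:compare}

Define the optimal nested exponent by
\[
 \gamma_{\mathrm{nest}}(\kappa):=\sup_{(t_j)\subset[0,\infty]}\ \liminf_{k\to\infty}\Bigl(-\frac1k\ln\sup_{0<s<1}E_k(s)\Bigr).
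\]
The proof of Theorem~\ref{thm:upper} and the case $s=1/2$ of Theorem~\ref{thm:lower} show that
\[
 \gamma\le\gamma_{\mathrm{nest}}(\kappa)\le\frac{2\pi^2\ln2}\ell,
 \qquad\text{and hence}\qquad
 \lim_{\kappa\to\infty}\gamma_{\mathrm{nest}}(\kappa)\ln\kappa=2\pi^2\ln2.
\]
By the general case of Theorem~\ref{thm:lower}, the limit is the same if the sequence has to serve only one fixed $s$. By Corollary~\ref{cor:adaptive}, neither adaptive selection of snapshots in $[0,\infty]$ nor a different extraction from $\mathcal Q_{k+1}$ improves it in the worst case. The lower bound concerns rates that hold for every large $k$. It does not exclude smaller errors at isolated values of $k$, or for particular spectra and right-hand sides.

Table~\ref{tab:rates} evaluates the formulas for the exponents; it does not report measured errors. Its first row corresponds to the test problem of \cite{DH}. For moderate $\kappa$, the exponent of \cite{BR,MR} remains larger than ours. We have not optimized the constant in Theorem~\ref{thm:upper}, and the exact value of $\gamma_{\mathrm{nest}}(\kappa)$ for fixed $\kappa$ remains open.

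\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $C^*$ \cite{DH} & $\pi^2/\ln(16\kappa)$ \cite{BR,MR} & $\gamma$ (Theorem~\ref{thm:upper}) & $2\pi^2\ln2/\ell$\\
\midrule
$2.84\cdot10^4$ & 0.424 & 0.758 & 0.620 & 1.050\\
$10^{10}$ & 0.202 & 0.383 & 0.385 & 0.530\\
$10^{16}$ & 0.129 & 0.249 & 0.274 & 0.345\\
\midrule
limit of exponent${}\times\ln\kappa$ & $\pi^2/2$ & $\pi^2$ & $2\pi^2\ln2$ & $2\pi^2\ln2$\\
\bottomrule
\end{tabular}
\caption{Exponents for $s$-independent snapshots. The last column is the upper bound for nested sequences in $[0,\infty]$.}
\label{tab:rates}
\end{table}

\end{document}
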